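\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\mabs}{abs}

\title{Continuous equivariant tensor functions:\\ an exact and stable parameterization with linearly many terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gregory, Tonelli-Cueto, Marshall, Lee and Villar write every $O(d)$-equivariant polynomial between tensor spaces as a sum of contractions, and leave open whether continuous functions have a similar description. We give one. If the inputs have total dimension $N$ and the output has dimension $m$, there are $m+2N$ fixed equivariant features such that every equivariant function is exactly a linear combination of them with invariant coefficients. The coefficients depend linearly and isometrically on the function. They are continuous when the function is, and they inherit its modulus of continuity up to a factor polynomial in $N$ and $m$. Conversely, after a fixed gating, any choice of invariant coefficients gives an equivariant function with controlled modulus of continuity. In the worst case, the number of terms is optimal up to a constant factor and a polynomial loss is unavoidable. The results hold for every compact group. The continuous expansion also holds for the Lorentz and symplectic groups on open sets where they act properly.
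\end{abstract}

\section{Introduction}

A common way to build a symmetry into a learned function is to write
\begin{equation}\label{eq:ansatz}
f(a)=\sum_{j=1}^M q_j(a)\,E_j(a).
\end{equation}
The features $E_j$ are fixed and equivariant, and the scalars $q_j$ are learned and invariant. This is useful if $M$ is small, if every target has this form, and if the $q_j$ are about as regular as the target.

Gregory et al.\ \cite[Theorem 1]{gregory} prove that every $O(d)$-equivariant polynomial from tuples of tensors to tensors is a sum of contractions of the inputs with isotropic tensors. The number of terms in that theorem grows with the degree. For $n$ vector inputs and an output of order $k'$, they collect the terms into the form \eqref{eq:ansatz} with at least $n^{k'}$ features \cite[Corollary 1]{gregory}. Continuous functions are reached only in the limit, through the Stone--Weierstrass theorem. Their Remark 1 leaves open whether all continuous equivariant functions can be characterized in this way.

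The difficulty comes from inputs that have a symmetry. At such an input the space of possible outputs shrinks, so continuous features become degenerate and the coefficients blow up nearby. A tensor can be close to many symmetric tensors, at very different distances, and all these degenerations have to be handled together.

\textbf{Our Contributions.}
We obtain an exact expansion of all continuous equivariant functions, for inputs and outputs of arbitrary orders and parities (Sec.~\ref{sec:main}). It has $m+2N$ terms, where $N$ and $m$ are the input and output dimensions. For vector inputs this is $d^{k'}+2nd$ in place of $n^{k'}$. Lipschitz functions have Lipschitz coefficients, H\"older functions have H\"older coefficients with the same exponent, and the constant grows by at most $(N+m)^{O(1)}$. A converse turns the expansion into a parameterization by unconstrained invariant functions. We then treat other groups (Sec.~\ref{sec:groups}). Finally, we show that the features cannot be continuous, that $m+N-1$ terms can be necessary, and that the loss in the Lipschitz constant can be at least of order $\sqrt d$ for tensors of order at most three (Sec.~\ref{sec:lower}).

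\textbf{Related work.}
Wineman and Pipkin \cite{wineman} showed that polynomial features represent arbitrary equivariant functions if no regularity is asked of the coefficients. Smooth equivariant functions of a compact group have smooth coefficients, by results of Schwarz and Malgrange \cite{schwarz,poenaru}. Models built on polynomial features are developed in \cite{villar,blumsmithvillar,gregory,liu}. With finite regularity these features lose derivatives, already for functions of one symmetric $3\times3$ matrix \cite{serrin,man,scheidler}. Weighted frame averaging \cite{dym} preserves continuity, but it evaluates a non-invariant function at several transformed inputs and is not of the form \eqref{eq:ansatz}.

Two lines of work are closest to ours. Robert and Tikuisis \cite{robert} embed one continuous field of Hilbert spaces into another when the ranks differ by enough compared with the dimension of the base. Our assertion about continuity alone is a topological statement of that kind. Such embeddings carry no control of moduli of continuity, and that control is the main content of this paper. On the metric side, orbit spaces have bi-Lipschitz Euclidean embeddings \cite{eriksson,zolotov,distortion}, and Siegel et al.\ \cite{siegel} derive approximation rates from such embeddings. This describes Lipschitz \emph{invariant} functions. We reduce the equivariant problem to the invariant one, and our proofs do not use an embedding of the orbit space.

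Building a map one scale at a time with the Lov\'asz local lemma is an idea we take from Naor and Neiman \cite{naor}. Quantitative extension of orthonormal systems appears in the work of Tao \cite{tao} and Ryoo \cite{ryoo}. Our lower bound on the Lipschitz constant adapts the Fourier argument of Khot and Naor \cite{khot} for quotients by codes.

\section{Definitions}\label{sec:defs}

We use the tensor notation of \cite{gregory}. For $p=\pm1$, the space $\mcT_k(\R^d,p)$ is $(\R^d)^{\otimes k}$ with the $O(d)$-action
\[
g\cdot(v_1\otimes\cdots\otimes v_k)=\det(g)^{\frac{1-p}{2}}\,gv_1\otimes\cdots\otimes gv_k .
\]
The case $k=0$ gives scalars and pseudoscalars. The input and output spaces, and their dimensions, are
\[
V=\prod_{i=1}^n\mcT_{k_i}(\R^d,p_i),\qquad W=\mcT_{k'}(\R^d,p'),\qquad N=\sum_{i=1}^n d^{k_i},\qquad m=d^{k'}.
\]
Both spaces carry the entrywise Euclidean inner product, with norm $|\cdot|$. A function $f:V\to W$ is \emph{equivariant} if $f(g\cdot a)=g\cdot f(a)$ for all $g$ and $a$. A function $q$ on $V$ is \emph{invariant} if $q(g\cdot a)=q(a)$. Neither word implies any regularity.

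\begin{definition}[Contractions]\label{def:contraction}
A \emph{contraction} is a function $V\to W$ of the form
$a\mapsto\iota_k(a_{\ell_1}\otimes\cdots\otimes a_{\ell_r}\otimes c)$.
Here $k=k_{\ell_1}+\dots+k_{\ell_r}$, the tensor $c$ has order $k+k'$ and parity $p_{\ell_1}\cdots p_{\ell_r}p'$ and is fixed by $O(d)$, and $\iota_k$ sums the first $k$ indices against the next $k$.
\end{definition}

In these terms, \cite[Theorem 1]{gregory} says that every equivariant polynomial is a finite sum of contractions.

\begin{definition}[Modulus of continuity]
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A function $f$ \emph{has modulus} $\omega$ if $|f(a)-f(b)|\le\omega(|a-b|)$ for all $a,b$.
\end{definition}

The choices $\omega(t)=ct$ and $\omega(t)=ct^\alpha$ give Lipschitz and H\"older functions. Every uniformly continuous function on $V$ has a modulus.

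\begin{definition}[Parseval frames]
Let $W_a$ be the space of outputs fixed by every group element that fixes $a$. Equivariant functions $E_1,\dots,E_M:V\to W$ form an \emph{equivariant Parseval frame} if
\[
w=\sum_{j=1}^M\ip{w}{E_j(a)}\,E_j(a)\qquad\text{for all }a\in V,\ w\in W_a .
\]
\end{definition}

Every equivariant $f$ satisfies $f(a)\in W_a$. The dimension of $W_a$ varies with $a$, and $W_0$ is the space of isotropic outputs.

\section{\texorpdfstring{$O(d)$}{O(d)}-equivariant continuous functions}\label{sec:main}

The first theorem says that one short list of features represents all equivariant functions, and that passing to the coefficients preserves the modulus of continuity. Throughout, $C$ is an absolute constant.

\begin{theorem}\label{thm:main}
Let $M=m+2N$ and $\Lambda=(N+m)^C$. There is an equivariant Parseval frame $E_1,\dots,E_M$, depending only on $V$ and $W$, with the following properties.
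\begin{enumerate}
\item[(a)] Every equivariant $f:V\to W$ can be written as
\begin{equation}\label{eq:main}
f(a)=\sum_{j=1}^M q_j(a)\,E_j(a),\qquad q_j(a)=\ip{f(a)}{E_j(a)} .
\end{equation}
The function $q=(q_1,\dots,q_M)$ is invariant, and $|q(a)|=|f(a)|$.
\item[(b)] If $f$ is continuous on an invariant open set, then so is $q$.
\item[(c)] If $f$ has modulus $\omega$, then $q$ has modulus $\Lambda\omega$.
\item[(d)] Each $E_j$ is a finite linear combination of contractions, with invariant functions as coefficients.
\end{enumerate}
The same holds with $M=m+N-1$ and $\Lambda=(N+m)^{CN}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The features are bounded, but they jump at some symmetric inputs, as they must by Theorem~\ref{thm:lower}(a). Arbitrary continuous coefficients in \eqref{eq:main} therefore need not give a continuous function. The next theorem removes this problem with a fixed gate. It is proved in Appendix~\ref{app:converse}.

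\begin{theorem}\label{thm:converse}
Let $E_1,\dots,E_M$ and $\Lambda$ be as in Theorem~\ref{thm:main}, and let $\omega$ be a modulus. There is a function $\gamma:V\times\R^M\to\R^M$, invariant in its first argument, such that
$\Psi(a,z)=\sum_j\gamma_j(a,z)E_j(a)$ satisfies
\begin{equation}\label{eq:decoder}
|\Psi(a,z)-\Psi(a',z')|\le\Lambda\bigl(\omega(|a-a'|)+|z-z'|\bigr).
\end{equation}
Moreover, every equivariant $f$ with modulus $\omega$ satisfies $f(a)=\Psi(a,q(a))$, with $q$ as in \eqref{eq:main}.
\end{theorem}

So $a\mapsto\Psi(a,\hat q(a))$ is continuous and equivariant for every continuous invariant $\hat q$. As $\hat q$ ranges over the invariant functions with modulus $\Lambda\omega$, we obtain all equivariant functions with modulus $\omega$, and only functions with modulus $2\Lambda^2\omega$.

For vector inputs, the coefficients are functions of the inner products, as in \cite[Corollary 1]{gregory}.

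\begin{cor}\label{cor:vectors}
Let $V=\mcT_1(\R^d,+)^n$ and write $X=(\ip{v_i}{v_l})_{i,l=1}^n$. Every continuous equivariant $f:V\to\mcT_{k'}(\R^d,p')$ has the form
\[
f(v_1,\dots,v_n)=\sum_{j=1}^{d^{k'}+2nd}\tilde q_j(X)\,E_j(v_1,\dots,v_n),
\]
with $\tilde q$ continuous on the set of Gram matrices. If $f$ has modulus $\omega$, then
$|\tilde q(X)-\tilde q(Y)|\le\Lambda\,\omega(\|X^{1/2}-Y^{1/2}\|_F)$, where $\Lambda=(nd+d^{k'})^C$.
\end{cor}

\begin{remark}
By \eqref{eq:decoder}, an invariant approximation of $q$ with error $\varepsilon$ gives an equivariant approximation of $f$ with error $\Lambda\varepsilon$. Approximation rates for H\"older invariant functions, such as those in \cite{siegel}, therefore pass to tensor outputs with the same exponent, with $\Psi$ as a fixed output layer.
\end{remark}

\begin{example}
Let $d\ge2$, and consider functions from one vector to $\mcT_2(\R^d,+)$. The polynomial features are the Kronecker delta $\delta$ and $a\otimes a$. For the Lipschitz function $f(a)=a\otimes a/|a|$, the coefficient of $a\otimes a$ is the unbounded function $1/|a|$. A Parseval frame is
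\[
E_1=\frac{\delta}{\sqrt d},\qquad E_2(a)=\sqrt{\frac{d}{d-1}}\Bigl(\frac{a\otimes a}{|a|^2}-\frac\delta d\Bigr),\qquad E_2(0)=0 .
\]
In this frame the coefficients of $f$ are $|a|/\sqrt d$ and $|a|\sqrt{(d-1)/d}$, and both are Lipschitz.
\end{example}

\section{Generalizations to other groups}\label{sec:groups}

Tensors enter the proofs only in Theorem~\ref{thm:main}(d). The general statement also trades the number of terms against the constant.

\begin{theorem}\label{thm:compact}
Let a compact group $G$ act continuously and orthogonally on Euclidean spaces $V$ and $W$ of dimensions $N,m\ge1$. For every integer $0\le\nu\le N+1$, Theorem~\ref{thm:main}(a)--(c) and Theorem~\ref{thm:converse} hold with
\[
M=m+N-1+\nu,\qquad \Lambda=(N+m)^{CN/(\nu+1)} .
\]
\end{theorem}

The two versions of Theorem~\ref{thm:main} are the cases $\nu=N+1$ and $\nu=0$. The bounds do not depend on $G$.

For $O(s,d-s)$ and $Sp(d)$, we let $V$ and $W$ be tensor spaces as before, with the actions twisted by characters with values $\pm1$.

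\begin{cor}\label{cor:proper}
Let $G$ be $O(s,d-s)$ or $Sp(d)$, and let $\Omega\subseteq V$ be an invariant open set on which $G$ acts properly. There are $m+N-1$ equivariant functions $E_j:\Omega\to W$ such that every continuous equivariant $f:\Omega\to W$ equals $\sum_jq_jE_j$ with continuous invariant $q_j$.
\end{cor}

For the Lorentz group, $\Omega$ can be the set where a given vector input is timelike. For the symplectic group, it can be the set where a given input of order two has positive definite symmetric part.

\begin{remark}
Some restriction on $\Omega$ is needed. In light-cone coordinates, $O(1,1)$ is generated by $(x,y)\mapsto(tx,y/t)$, $t\ne0$, and $(x,y)\mapsto(y,x)$. For two vector inputs, $(h(x_1,x_2),h(y_1,y_2))$ is continuous and equivariant whenever $h$ is continuous, odd and homogeneous of degree one. On the plane $y_1=y_2=0$ these functions span an infinite-dimensional space, while every continuous invariant is constant there.
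\end{remark}

\section{Lower bounds}\label{sec:lower}

The following theorem, proved in Appendix~\ref{app:lower}, limits how far Theorem~\ref{thm:main} can be improved. The group is $O(d)$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Suppose $W_a\ne W_0$ for some $a$. Then no finite family of continuous equivariant features represents all continuous equivariant functions with locally bounded coefficients.
\item[(b)] Suppose $M$ features, of any regularity, represent all continuous equivariant functions with continuous invariant coefficients. For $n$ pseudoscalar inputs and a pseudoscalar output, $M\ge n=m+N-1$. For $n\ge d\ge2$ vector inputs and output in $\mcT_{k'}(\R^d,+)$ with $k'\ge1$, we have $M\ge\max(n-1,d^{k'})$.
\item[(c)] Let the inputs be three tensors of orders $1,2,3$ and let the output be a vector, all of parity $+$. If an equivariant Parseval frame of any size gives $\Lambda$-Lipschitz coefficients to all $1$-Lipschitz equivariant functions, then $\Lambda\ge c\sqrt d$ for all large $d$. Here $c>0$ is an absolute constant.
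\end{enumerate}
\end{theorem}

Part (a) shows that the question in \cite[Remark 1]{gregory} has a negative answer if the polynomial features are kept. Theorems~\ref{thm:main} and~\ref{thm:converse} give a positive answer once those features are recombined and normalized.

\section{Discussion}

Continuous equivariant tensor functions are described exactly by linearly many invariant scalar functions, with a polynomial loss in the modulus of continuity. By Theorem~\ref{thm:lower}, the count $m+N-1$ cannot be lowered in general. For a bounded number of inputs of bounded order, the worst-case loss of the best Parseval frame is $d^{\Theta(1)}$.

We have not determined the exponent. The features come from a probabilistic existence argument, and we make no claim about the cost of evaluating them. The coefficients of a polynomial $f$ are locally Lipschitz but in general not polynomial, so the expansion of \cite{gregory} is still the one to use when polynomial coefficients are wanted.

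\appendix

\section{Basic properties of Lipschitz equivariant functions}\label{app:basic}

We work in the setting of Theorem~\ref{thm:compact} and write $x,y$ for points of $V$. Replacing $G$ by its image in $O(V)\times O(W)$, we may assume it is a Lie group. Integrals over $G$ use the Haar probability measure.

We write $\ball$ for the closed unit ball of $W$, $d_H$ for Hausdorff distance, and $\clip(t)=\min(1,\max(0,t))$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Lipschitz constants of matrix functions refer to the Frobenius norm. The notation $X\lesssim Y$ means $X\le(N+m)^{c}\,Y$ for an absolute constant $c$.

Besides the theorems of Kirszbraun, John and Borsuk--Ulam, we use four standard facts.
\begin{enumerate}
\item[(F1)] Let $A,A'$ be symmetric matrices, with unit eigenvectors $u,u'$ and eigenvalues $\lambda,\lambda'$. For any real function $\psi$,
\[
\ip{(\psi(A)-\psi(A'))u}{u'}=(\psi(\lambda)-\psi(\lambda'))\ip{u}{u'} .
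\]
Summing squares over eigenbases gives two consequences. First, $\|\psi(A)-\psi(A')\|_F\le\mathrm{Lip}(\psi)\|A-A'\|_F$. Second, if a unit vector lies in the spectral subspace of $A$ for $[R,\infty)$, where $R>0$, then its component in the spectral subspace of $A'$ for $(-\infty,R/2]$ has norm at most $2\|A-A'\|_F/R$.
\item[(F2)] With $\mabs(Z)=(Z^\top Z)^{1/2}$, we have $\|\mabs(Z)-\mabs(Z')\|_F\le\sqrt2\,\|Z-Z'\|_F$ \cite{araki}.
\item[(F3)] For a nonempty compact convex $K\subset\R^l$, let $\pi(w,K)$ be the Steiner point of the intersection of $K$ with the closed ball of radius $2\dist(w,K)$ about $w$. This point lies in the intersection, $\pi$ commutes with orthogonal maps, and
$|\pi(w,K)-\pi(w',K')|\le5l\,(|w-w'|+d_H(K,K'))$ \cite[Section 9.4]{aubin}.
\item[(F4)] Suppose each of finitely many events has probability at most $1/(4D)$ and is jointly independent of all but at most $D\ge1$ of the others. Then with positive probability none of them occurs \cite{lll}.
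\end{enumerate}

The central object is the closed, convex, centrally symmetric set
\[
B_x=\{w\in W:\ |gw-w|\le|gx-x|\ \text{ for all }g\in G\}.
\]
It satisfies $B_{gx}=gB_x$, $B_{tx}=tB_x$ for $t>0$, and $B_0=W_0$.

\begin{lemma}\label{lem:B}
The set $B_x$ consists of the values at $x$ of the $1$-Lipschitz equivariant functions $V\to W$. Moreover, $d_H(B_x,B_y)\le|x-y|$, and $B_x$ spans $W_x$.
\end{lemma}

\begin{proof}
Such values clearly lie in $B_x$. Conversely, if $w\in B_x$, then $gx\mapsto gw$ is well defined and $1$-Lipschitz on the orbit $Gx$. Extend it to a $1$-Lipschitz map $F_0:V\to W$ by Kirszbraun's theorem, and put $F(y)=\int_Gg^{-1}F_0(gy)\,dg$. Then $F$ is equivariant and $1$-Lipschitz, and $F(x)=w$. Since $F(y)\in B_y$, the Hausdorff bound follows.

Clearly $B_x\subseteq W_x$. For $w\in W_x$, the map $gx\mapsto gw$ is smooth on the compact submanifold $Gx$, and hence Lipschitz. So a positive multiple of $w$ lies in $B_x$.
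\end{proof}

We will also use smoothing. Let $f$ be equivariant with modulus $\omega$. For $t>0$ put $f_t(x)=\E f(x+t\zeta/\sqrt N)$, where $\zeta$ is a standard Gaussian vector in $V$. Then $f_t$ is equivariant, and
\begin{equation}\label{eq:smooth}
|f_t-f|\le\omega(t),\qquad \mathrm{Lip}(f_t)\le2\sqrt N\,\omega(t)/t .
\end{equation}
The first bound is Jensen's inequality. The second follows from $\omega(st)\le(1+s)\omega(t)$ and the identity
$\partial_vf_t(x)=\frac{\sqrt N}{t}\,\E\bigl[\ip{\zeta}{v}\bigl(f(x+t\zeta/\sqrt N)-f(x)\bigr)\bigr]$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove the version in Theorem~\ref{thm:compact}. On the summand $W_0$ of $W$ we use a constant orthonormal basis as features. This takes $\dim W_0$ terms and loses no regularity. It remains to treat $W_0^\perp$, so \emph{we assume $W_0=0$}. Lemma~\ref{lem:B} then gives $B_x\subseteq|x|\ball$.

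The plan is to replace $B_x$ by an ellipsoid that moves in a Lipschitz way, and then to embed its axes in $\R^M$ from the longest to the shortest. The image of an axis of length $\lambda$ will turn at a rate of about $1/\lambda$. This suffices, because a Lipschitz function has size at most about $\lambda$ along that axis. The theorem is deduced from the next two lemmas, whose proofs follow it.

\begin{lemma}[Lipschitz ellipsoids]\label{lem:ellipsoid}
To each nonempty compact convex set $K=-K$ in $W$ one can assign a positive semidefinite operator $\mcA(K)$ such that $\mcA(QK)=Q\mcA(K)Q^\top$ for orthogonal $Q$, and
\[
\mcA(K)\ball\subseteq K\subseteq\Lambda_0\,\mcA(K)\ball,\qquad \|\mcA(K)-\mcA(K')\|_F\le d_H(K,K'),
\]
where $\Lambda_0\lesssim1$.
\end{lemma}

Put $A(x)=\mcA(B_x)$. This function is $1$-Lipschitz and satisfies $A(gx)=gA(x)g^{-1}$ and $\|A(x)\|\le|x|$. The range of $A(x)$ is $W_x$. Let $W(x,R)$ be the span of the eigenvectors of $A(x)$ with eigenvalue greater than $R$. Let $S$ be the unit sphere of $V$. We call a function $T$ with values in $\mathrm{Hom}(W,\R^M)$ equivariant if $T(gx)g=T(x)$.

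\begin{lemma}[Embedding one scale at a time]\label{lem:scales}
There are a number $2\le L\le(N+m)^{O(N/(\nu+1))}$ and equivariant functions $T_k:S\to\mathrm{Hom}(W,\R^M)$, $k\ge0$, with the following properties. Write $R_k=L^{-k}$ and $a_k(x)=\clip(A(x)/R_k-1)$.
\begin{enumerate}
\item[(i)] $T_k(x)$ is isometric on $W(x,R_k)$ and zero on its orthogonal complement.
\item[(ii)] $U_k=T_ka_k$ is $(L/R_k)$-Lipschitz.
\item[(iii)] $T_{k+1}(x)=T_k(x)$ on $W(x,4R_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (i) and (iii), the sequence $T_k(x)$ is eventually constant for each $x\in S$. Its limit $T(x)$ is isometric on $W_x$ and zero on $W_x^\perp$. It agrees with $U_k(x)$ on $W(x,4R_k)$.

Let $x,y\in S$, and let $u$ be a unit eigenvector of $A(x)$ with eigenvalue $\lambda\in(0,1]$. Take the least $k$ with $8R_k\le\lambda$. Then $R_k>\lambda/(8L)$ and $T(x)u=U_k(x)u$. By (F1), the component of $u$ orthogonal to $W(y,4R_k)$ has norm at most $2|x-y|/\lambda$. Hence
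\[
|(T(x)-T(y))u|\le|(U_k(x)-U_k(y))u|+|(U_k(y)-T(y))u|\le(8L^2+4)\,|x-y|/\lambda .
\]
Since $B_x\subseteq\Lambda_0A(x)\ball$, we obtain
\begin{equation}\label{eq:key}
|(T(x)-T(y))w|\le\Lambda_1|x-y|\quad\text{for all }w\in B_x,\qquad\text{where }1\le\Lambda_1\lesssim L^2 .
\end{equation}
Extend $T$ to $V$ by $T(x)=T(x/|x|)$ and $T(0)=0$. We have $B_x=|x|B_{x/|x|}\subseteq|x|\ball$ and $\bigl|x/|x|-y/|y|\bigr|\le2|x-y|/|x|$. So \eqref{eq:key} holds on all of $V$ after doubling $\Lambda_1$.

Let $E_j(x)=T(x)^\top e_j$, where $e_j$ is the $j$th standard basis vector of $\R^M$. These functions are equivariant. They form a Parseval frame because $T(x)^\top T(x)$ is the orthogonal projection onto $W_x$. The coefficient vector is $q=Tf$, and (a) follows.

If $f$ is $1$-Lipschitz and equivariant, then $f(x)\in B_x$, so
\[
|q(x)-q(y)|\le|(T(x)-T(y))f(x)|+|f(x)-f(y)|\le2\Lambda_1|x-y| .
\]
If $f$ has modulus $\omega$, apply this to $f_t$ with $t=|x-y|$. By \eqref{eq:smooth} and $\|T\|\le1$,
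\[
|q(x)-q(y)|\le(2+4\sqrt N\Lambda_1)\,\omega(t).
\]
Since $N/(\nu+1)\ge1/3$, polynomial factors can be absorbed into $\Lambda$. This proves (c).

For (b), multiply $f$ by a continuous invariant cutoff that has compact support in the open set and equals $1$ near a given orbit. The product is uniformly continuous, so (c) applies to it. Its coefficients agree with $q$ near that orbit.

For (d), let $w\in W_x$. By Lemma~\ref{lem:B}, $w$ is the value at $x$ of a continuous equivariant function. Approximating this function by polynomials on $Gx$ and averaging over $G$ shows that the values at $x$ of equivariant polynomials are dense in $W_x$. They form a subspace, so they fill $W_x$. By Hilbert's finiteness theorem, the equivariant polynomials form a finitely generated module over the invariant polynomials. By \cite[Theorem 1]{gregory}, there is therefore a finite list of contractions whose values span $W_x$ for every $x$. The coefficient vector of least norm that expresses $E_j(x)$ in this list is an invariant function of $x$.
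\end{proof}

\subsection{Proof of Lemma~\ref{lem:ellipsoid}}

It suffices to treat sets with nonempty interior, since a Lipschitz map extends to the closure and the other properties pass to the limit. These sets are joined by the segments $(1-t)K+tK'$, which are geodesics for $d_H$. So it suffices to prove the Lipschitz bound when $\varepsilon=d_H(K,K')$ is small in terms of $K$. Finally, we may lose factors $\lesssim1$ in all the estimates and rescale $\mcA$ at the end.

Let $h(u)=\max_{w\in K}\ip{w}{u}$. Primes denote the objects attached to $K'$.

\emph{Step 1: an ellipsoid at resolution $R$.} For $R>0$, let $\mu$ be the probability measure on $W$ with density proportional to $\clip(m+1-m\dist(w,K)/R)$. This weight equals $1$ on $K+R\ball$ and vanishes outside $K+(1+1/m)R\ball$. The volumes of these two sets differ by a factor of at most $e$. Define
\[
P(K,R)=\int\pi(w,K)\,\pi(w,K)^\top d\mu(w),\qquad h_R(u)=\ip{P(K,R)u}{u}^{1/2}.
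\]
We claim that
\begin{equation}\label{eq:hR}
h_R(u)\le h(u)\le6m\,\bigl(h_R(u)+4R|u|\bigr).
\end{equation}
The first inequality holds because $\pi(w,K)\in K$. For the second, choose $z\in K$ with $\ip{z}{u}=h(u)$. The set $\frac{1}{m+1}z+\frac{m}{m+1}(K+R\ball)$ lies in $K+R\ball$, has $\mu$-measure at least $e^{-2}$, and has barycenter $z/(m+1)$. So the $L^2(\mu)$ norm of $\ip{\cdot}{u}$ is at least $h(u)/(e(m+1))$. Also $|\pi(w,K)-w|\le4R$ on the support of $\mu$. This proves \eqref{eq:hR}.

Suppose $|R-R'|\le\varepsilon$. For small $\varepsilon$, the two weights differ pointwise by $\lesssim\varepsilon/R$, and both vanish outside $K+(1+2/m)R\ball$. So $\mu$ and $\mu'$ are at total variation distance $\lesssim\varepsilon/R$. Together with (F3), this gives
\begin{equation}\label{eq:Pvar}
\bigl|\ip{(P(K,R)-P(K',R'))u}{u}\bigr|\lesssim\frac\varepsilon R\,h(u)^2+\varepsilon|u|\bigl(h(u)+\varepsilon|u|\bigr).
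\end{equation}

\emph{Step 2: a nested family.} For $1\le i\le m$, let
\[
r_i=\max_{\dim\mcL=i}\ \min_{u\in\mcL,\ |u|=1}h(u),\qquad s_i=\frac{r_i}{48m^{3/2}},\qquad J_i=\sum_{j\le i}P(K,s_j),
\]
and put $r_{m+1}=0$. The numbers $r_1\ge\dots\ge r_m>0$ are $1$-Lipschitz functions of $K$. The ellipsoids $\mcE_i=J_i^{1/2}\ball$ satisfy
\begin{equation}\label{eq:nested}
\mcE_1\subseteq\dots\subseteq\mcE_m\subseteq\sqrt m\,K .
\end{equation}
This nesting will prevent the constants from multiplying as we pass through the $m$ scales.

By John's theorem, there is a positive definite $Q$ with $|Qu|\le h(u)\le\sqrt m\,|Qu|$. Let $\mcL_i$ be spanned by its top $i$ eigenvectors. By the Courant--Fischer theorem, $h(u)\ge r_i|u|/\sqrt m$ on $\mcL_i$, and $h(u)\le\sqrt m\,r_{i+1}|u|$ on $\mcL_i^\perp$. On $\mcL_i$, the bound \eqref{eq:hR} now gives $h_{s_i}(u)\ge h(u)/(12m)\ge s_i|u|$. Splitting a general $u$ along $\mcL_i\oplus\mcL_i^\perp$ and using $h_{s_i}\le h$, we get
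\begin{equation}\label{eq:accurate}
h(u)\lesssim\ip{J_iu}{u}^{1/2}+r_{i+1}|u| .
\end{equation}
By Courant--Fischer again, the top $i$ eigenvalues of $J_i$ are at least $s_i^2$, and the others are $\lesssim r_{i+1}^2$.

\emph{Step 3: cutoffs.} Define the following functions of $J_i$:
\[
H_i=(J_i+s_i^2I)^{1/2},\qquad F_i=s_i^2H_i^{-2},\qquad C_i=I-(2F_i-I)_+F_i .
\]
On an eigenvector of $J_i$ with eigenvalue $\lambda$, the operator $C_i$ acts by a number in $[0,1]$. This number is $1$ if $\lambda\ge s_i^2$, and it is always at most $3\lambda/(\lambda+s_i^2)\le2\sqrt\lambda/s_i$. Therefore $C_m=I$, and
\begin{equation}\label{eq:C}
C_i\mcE_i\subseteq\mcE_i,\qquad s_iC_i\ball\subseteq2\mcE_i,\qquad |(I-C_i)w|\lesssim r_{i+1}\quad(w\in K).
\end{equation}
For the last bound, note that $I-C_i$ kills the top $i$ eigenvectors of $J_i$. So \eqref{eq:accurate} gives $h((I-C_i)u)\lesssim r_{i+1}|u|$ for all $u$.

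Next we vary $K$. By \eqref{eq:accurate}, $h(u)+r_i|u|\lesssim|H_iu|$. Since $s_j\ge s_i$ for $j\le i$, the bound \eqref{eq:Pvar} shows that $(H_i')^2=H_i(I+X)H_i$ with $\|X\|\lesssim\varepsilon/s_i$. Inverting, and using $|s_i'-s_i|\le\varepsilon$, we get
\[
F_i'-F_i=s_i^2H_i^{-1}X'H_i^{-1},\qquad\|X'\|\lesssim\varepsilon/s_i .
\]
Thus $\|F_i'-F_i\|\lesssim\varepsilon/s_i$ and $\|(F_i'-F_i)H_i\|\lesssim\varepsilon$. Since $\|F_iH_i\|\le s_i$, (F1) gives
\begin{equation}\label{eq:Cvar}
\|(C_i'-C_i)H_i\|\le\|(F_i'-F_i)H_i\|+2\|F_i'-F_i\|_F\,\|F_iH_i\|\lesssim\varepsilon .
\end{equation}

\emph{Step 4: the ellipsoid.} Let $D_i=r_iC_mC_{m-1}\cdots C_i$. Let $D=[D_1\ \cdots\ D_m]:W^m\to W$, and put $\mcA(K)=(DD^\top)^{1/2}$. The construction commutes with orthogonal maps, and $\mcA(K)\ball$ is the image under $D$ of the unit ball of $W^m$.

By \eqref{eq:nested} and \eqref{eq:C}, for all $j\ge i$,
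\begin{equation}\label{eq:prod}
r_iC_j\cdots C_i\,\ball\subseteq96m^{3/2}\,\mcE_j .
\end{equation}
Hence $\mcA(K)\ball$ lies in a multiple $\lesssim1$ of $K$. Conversely, for $w\in K$, telescoping and $C_m=I$ give
\[
w=D_1\frac{w}{r_1}+\sum_{i=1}^{m-1}D_{i+1}\frac{(I-C_i)w}{r_{i+1}} .
\]
Here $|w|\le r_1$, and the other arguments have norm $\lesssim1$ by \eqref{eq:C}. So $K$ lies in a multiple $\lesssim1$ of $\mcA(K)\ball$.

Finally,
\[
D_i'-D_i=(r_i'-r_i)C_m'\cdots C_i'+\sum_{j=i}^mC_m'\cdots C_{j+1}'\,(C_j'-C_j)\,r_iC_{j-1}\cdots C_i .
\]
The operator $r_iC_{j-1}\cdots C_i$ maps $\ball$ into $96m^{3/2}H_j\ball$. For $j>i$ this follows from \eqref{eq:prod} and $\mcE_{j-1}\subseteq H_j\ball$. For $j=i$ the operator is $r_iI$, and $s_i\ball\subseteq H_i\ball$. So every term has norm $\lesssim\varepsilon$, by \eqref{eq:Cvar}. Then (F2) gives $\|\mcA(K')-\mcA(K)\|_F\lesssim\varepsilon$. \qed

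\subsection{A random equivariant field}

The proof of Lemma~\ref{lem:scales} needs a random equivariant function that is nondegenerate on $W(x,R)$ and has a short range of dependence. For $0<R\le1$, set
\[
\rho=R/8,\qquad\tau=\rho/(4N),\qquad r=\tau/N .
\]
For $x_0\in S$, let $S(x_0)=\{x\in S:|x-x_0|\le2r\}$.

\begin{lemma}\label{lem:field}
There are a centered Gaussian field $\Gamma:S\to\mathrm{Hom}(W,\R^M)$, almost surely equivariant and with independent identically distributed rows, and random variables $Y(x_0)\ge0$ for $x_0\in S$, such that:
\begin{enumerate}
\item[(i)] For $u\in W(x,R)$, each coordinate of $\Gamma(x)u$ has standard deviation at least $|u|/4$.
\item[(ii)] $\E\exp(Y(x_0)^2/(4Mm))\le2$. On $S(x_0)$, the field satisfies $\|\Gamma\|_F\le e^3Y(x_0)$ and is $(e^3Y(x_0)/r)$-Lipschitz.
\item[(iii)] The pair $(Y(x_0),\Gamma|_{S(x_0)})$ is jointly independent of the corresponding pairs at all points whose distance from $Gx_0$ exceeds $4\rho$.
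\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be the uniform probability density on the ball of radius $\rho$ about $0$ in $V$, and let $p_x(y)=\int_Gp(y-gx)\,dg$. Define $\kappa(x):W\to L^2(V;W)$ by
\[
(\kappa(x)u)(y)=p_x(y)^{-1/2}\int_Gp(y-gx)\,gu\,dg ,
\]
with value $0$ where $p_x(y)=0$. Then $\|\kappa(x)\|\le1$ and $\kappa(gx)g=\kappa(x)$. The function $\kappa(x)u$ is supported within distance $\rho$ of $Gx$.

Let $\xi_1,\dots,\xi_M$ be independent white noises on $L^2(V;W)$, and put $\Gamma_0(x)u=(\xi_i(\kappa(x)u))_{i=1}^M$. Expanding the noises in an orthonormal basis realizes $\Gamma_0$ as a random square-integrable function on $\{|x|\le2\}$, and as an $L^2$ limit of equivariant functions. Let $\eta$ be the probability density on $V$ proportional to $\clip((\tau+r-|z|)/r)$, and define $\Gamma=\eta*\Gamma_0$ on $S$. Since $\eta$ is radial, $\Gamma$ is equivariant. Let $Y(x_0)$ be the average of $\|\Gamma_0\|_F$ over the ball of radius $\tau+3r$ about $x_0$.

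The $Mm$ entries of $\Gamma_0(x)$ are centered Gaussians of variance at most $1$, so Jensen's inequality gives the moment bound in (ii). Let $v_\tau$ be the volume of a ball of radius $\tau$. Then $\eta\le1/v_\tau$, $\mathrm{Lip}(\eta)\le1/(rv_\tau)$, and $v_{\tau+3r}\le e^3v_\tau$. This gives the rest of (ii).

The pair in (iii) depends only on the noise within distance $\rho+\tau+3r\le2\rho$ of $Gx_0$. Noises on disjoint sets are independent, which proves (iii).

For (i), let $u\in W(x,R)$ be a unit vector. Then $Ru\in A(x)\ball\subseteq B_x$. By Lemma~\ref{lem:B}, there is a $(1/R)$-Lipschitz equivariant $F$ with $F(x)=u$. Let $z$ lie in the support of $\eta$, so that $|z|\le\rho/(2N)$. Whenever $|y-g(x+z)|\le\rho$, we have
\[
|gu-F(y)|=|F(gx)-F(y)|\le2\rho/R=1/4 .
\]
Then $F(y)\ne0$ and $\ip{gu}{F(y)/|F(y)|}\ge1/2$. Consider the unit vector $\phi=\sqrt{p_x}\,F/|F|$ of $L^2(V;W)$. We get
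\[
\ip{\kappa(x+z)u}{\phi}\ge\frac12\int\sqrt{p_xp_{x+z}}\ge\frac12\int\min(p_x,p_{x+z})\ge\frac12\Bigl(1-\frac1{2N}\Bigr)^N\ge\frac14 .
\]
The third inequality holds because the balls of radius $\rho$ about $gx$ and $g(x+z)$ share a ball of radius $\rho-|z|$. Averaging over $z$ shows that $\int\eta(z)\kappa(x+z)u\,dz$ has norm at least $1/4$. This norm is the standard deviation in (i).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:scales}}

Since $\|A\|\le1$ on $S$, we can start with $T_0=0$. Suppose $T_k$ has been constructed. Below, $\beta_0,\beta_1,\dots$ are numbers with $1\le\beta_i\lesssim1$. They do not depend on $k$, on $L$, or on a parameter $\sigma\in(0,1/4]$ that we choose later.

Write $R=R_{k+1}$ and $U=U_k$, and put
\[
b=\clip(A/R_k-2),\qquad \bar b=\clip(A/R_k-3),\qquad \Pi=I-U\bar b^{\,2}U^\top .
\]
Then $a_kb=b$, $b\bar b=\bar b$ and $\|\Pi\|\le1$. The functions $U$, $b$ and $\bar b$ are $(1/R)$-Lipschitz, because $L/R_k=1/R$. Take $\Gamma$, $Y$, $\rho$ and $r$ from Lemma~\ref{lem:field} at scale $R/2$. Define the random equivariant function
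\[
\Theta=Ub+\Pi\,\Gamma\,(I-b).
\]
We will find an outcome for which $\Theta$ is bounded by $\lesssim1$, has Lipschitz constant $\lesssim1/R$, and satisfies
\begin{equation}\label{eq:inj}
|\Theta(y)u|\ge\sigma|u|\qquad\text{for all }y\in S,\ u\in W(y,R).
\end{equation}

\emph{Step 1: upper bounds.} Choose a maximal family $(x_\alpha)$ in $S$ whose orbits are at mutual distance at least $r$. It is finite. By a volume comparison, at most $D=(1+8\rho/r)^N=(1+32N^2)^N$ of these orbits come within $4\rho$ of a given one. Since $\log D\lesssim1$, Lemma~\ref{lem:field}(ii) gives a $\beta_0$ such that
\[
\Pr\bigl(Y(x_\alpha)>\beta_0\bigr)\le1/(8D).
\]
Put $\beta_1=e^3\beta_0$. Suppose that $Y(x_\alpha)\le\beta_0$ for all $\alpha$. Any two points of $S$ at distance at most $r$ can be moved into some $S(x_\alpha)$ by one group element. So $\|\Gamma\|_F\le\beta_1$ on $S$, and $\Gamma$ is $(2\beta_1/r)$-Lipschitz on $S$. Consequently $\|\Theta\|\le\beta_1+1$, and $\Theta$ is $(\beta_2/R)$-Lipschitz.

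\emph{Step 2: reduction to a net.} Let $\beta_3=\beta_2+2\beta_1+3$ and $\varepsilon=\sigma R/\beta_3$. Choose a maximal $\varepsilon$-separated subset $\mathcal N_\alpha$ of the cap $\{x\in S:|x-x_\alpha|\le r\}$. Orthogonal projection to $x_\alpha^\perp$ shrinks distances in this cap by a factor of at most two, so
\[
|\mathcal N_\alpha|\le(1+4r/\varepsilon)^{N-1}\le(5\beta_3/\sigma)^{N-1}.
\]
Suppose that the bounds of Step 1 hold, and that at every net point $x$,
\begin{equation}\label{eq:net}
|\Theta(x)u|\ge2\sigma|u|\qquad\text{for all }u\in W(x,R/2).
\end{equation}
Then \eqref{eq:inj} follows. Indeed, by equivariance we may assume that $y$ is within $\varepsilon$ of a net point $x$. By (F1), a unit vector $u\in W(y,R)$ is within $2\varepsilon/R$ of $W(x,R/2)$. So
\[
|\Theta(y)u|\ge2\sigma(1-2\varepsilon/R)-(\beta_1+1)\,2\varepsilon/R-\beta_2\varepsilon/R\ge\sigma .
\]

\emph{Step 3: failure at one point.} Fix $x$. Let $(u_i)$ be an orthonormal basis of $W(x,R/2)$ consisting of eigenvectors of $A(x)$, and write $bu_i=b_iu_i$. Let $\mcL_j$ be the span of the vectors $\Theta u_i$ with $i\ne j$.

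Suppose that $\|\Gamma(x)\|\le\beta_1$ and that \eqref{eq:net} fails for a unit vector $u$. Then
\[
|bu|=|Ubu|\le\tfrac12+\beta_1|(I-b)u| .
\]
Since $1\le|bu|+|(I-b)u|$, we get $|(I-b)u|\ge1/(2\beta_1+2)$. So some $j$ satisfies $(1-b_j)|\ip{u}{u_j}|\ge1/\beta_4$, where $\beta_4=(2\beta_1+2)\sqrt m$. For this $j$ we have $b_j<1$ and
\begin{equation}\label{eq:smallball}
\dist\Bigl(\frac{\Theta u_j}{1-b_j},\,\mcL_j\Bigr)\le2\beta_4\sigma .
\end{equation}

We now bound the probability of \eqref{eq:smallball} for a fixed $j$ with $b_j<1$. Condition on the vectors $\Gamma(x)u_i$ for $i\ne j$. They determine $\mcL_j$, which has codimension at least $M-m+1=N+\nu$. The range of $I-\Pi$ is spanned by the vectors $Uu_i$ with $\bar bu_i\ne0$. These indices have $b_i=1$, so they differ from $j$ and satisfy $Uu_i=\Theta u_i\in\mcL_j$. Thus, modulo $\mcL_j$, the vector $\Theta u_j/(1-b_j)$ is $\Gamma(x)u_j$ plus a fixed vector.

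The conditional law of $\Gamma(x)u_j$ is Gaussian with covariance $s^2I$. Here $s$ is the least standard deviation of a coordinate of $\Gamma(x)(u_j-v)$, over $v$ in the span of the other $u_i$. By Lemma~\ref{lem:field}(i), $s\ge1/4$. Looking at $N+\nu$ orthonormal directions in $\mcL_j^\perp$, we see that \eqref{eq:smallball} has probability at most $(8\beta_4\sigma)^{N+\nu}$.

\emph{Step 4: the local lemma.} Call $\alpha$ bad if $Y(x_\alpha)>\beta_0$ or if \eqref{eq:net} fails at a point of $\mathcal N_\alpha$. Since $N+\nu\le3N$, this has probability at most
\[
\frac1{8D}+m\Bigl(\frac{5\beta_3}{\sigma}\Bigr)^{N-1}(8\beta_4\sigma)^{N+\nu}\le\frac{1+\beta_5^N\sigma^{\nu+1}}{8D}.
\]
Take $\sigma=\frac14\beta_5^{-N/(\nu+1)}$. By Lemma~\ref{lem:field}(iii) and (F4), there is an outcome with no bad $\alpha$. Fix such an outcome. Then \eqref{eq:inj} and the bounds of Step 1 hold.

\emph{Step 5: normalization.} Put $Z=\Theta a_{k+1}$. Its Lipschitz constant is $\lesssim1/R$. By \eqref{eq:inj}, we have $\sigma^2a_{k+1}^2\preceq Z^\top Z$ and $\ker Z(x)=W(x,R)^\perp$. Let $T_{k+1}$ be the partial isometry with this kernel in the polar decomposition $Z=T_{k+1}\mabs(Z)$. It satisfies (i), and it is equivariant by uniqueness.

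For (ii), use the identity
\[
(T_{k+1}(x)-T_{k+1}(y))\mabs(Z(x))=Z(x)-Z(y)+T_{k+1}(y)\bigl(\mabs(Z(y))-\mabs(Z(x))\bigr).
\]
By (F2), the right side has Frobenius norm $\lesssim|x-y|/R$. Replacing $\mabs(Z(x))$ by $a_{k+1}(x)$ on the left increases the norm by a factor of at most $1/\sigma$. Since $a_{k+1}$ is $(1/R)$-Lipschitz, $U_{k+1}$ is $(\beta_6/(\sigma R))$-Lipschitz. So (ii) holds with $L=\beta_6/\sigma$. This choice is not circular, because $\sigma$ and $\beta_6$ do not depend on $L$.

For (iii), let $u\in W(x,4R_k)$. The operators $a_k$, $a_{k+1}$, $b$ and $\bar b$ all fix $u$. Hence $Zu=T_ku$, $U^\top T_ku=u$ and $\Pi T_ku=0$. It follows that $Z^\top Zu=u$. Therefore $\mabs(Z)u=u$, and $T_{k+1}u=Zu=T_ku$. \qed

\section{Proofs of Theorem~\ref{thm:converse} and the corollaries}\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We again work in the setting of Theorem~\ref{thm:compact}, whose proof this completes. On the coordinates belonging to $W_0$ we let the gate be the identity. So we may assume $W_0=0$.

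Let $f$ be equivariant with modulus $\omega$, and let $u$ be a unit eigenvector of $A(x)$ with eigenvalue $\lambda>0$. By \eqref{eq:smooth}, $f(x)$ is within $\omega(\lambda)$ of $(2\sqrt N\omega(\lambda)/\lambda)B_x$. Since $B_x\subseteq\Lambda_0A(x)\ball$, this gives $|\ip{f(x)}{u}|\lesssim\omega(\lambda)$. Also $f(x)$ lies in the range of $A(x)$. So there is $\beta\lesssim1$, independent of $f$ and $x$, such that
\[
f(x)\in\Sigma(x)\ball,\qquad\text{where }\Sigma(x)=\beta\,\omega(A(x)).
\]
The ellipsoid $K_x=T(x)\Sigma(x)\ball\subset\R^M$ depends only on the orbit of $x$. Define $\gamma(x,z)=\pi(z,K_x)$, so that $\Psi(x,z)=T(x)^\top\gamma(x,z)$. Since $q(x)\in K_x$, we have $\Psi(x,q(x))=f(x)$.

To prove \eqref{eq:decoder}, let $t=|x-y|$. Concavity gives $\omega(s)\min(1,t/s)\le\omega(t)$ for all $s>0$. If $u,u'$ are unit eigenvectors of $A(x),A(y)$ with eigenvalues $\lambda\ne\lambda'$, then (F1) gives $|\ip{u}{u'}|\le\min(1,t/|\lambda-\lambda'|)$. Also $|\omega(\lambda)-\omega(\lambda')|\le\omega(|\lambda-\lambda'|)$. If $\lambda>0$, then \eqref{eq:key} gives $|(T(x)-T(y))u|\le\min(2,\Lambda_1t/\lambda)$. Summing over eigenbases, we obtain
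\[
\|\Sigma(x)-\Sigma(y)\|\lesssim\omega(t),\qquad\|(T(x)-T(y))\Sigma(x)\|\lesssim\Lambda_1\omega(t).
\]
Hence $d_H(K_x,K_y)\lesssim\Lambda_1\omega(t)$. By (F3),
\[
|\gamma(x,z)-\gamma(y,z')|\lesssim\Lambda_1\omega(t)+|z-z'| .
\]
Write $w=\Psi(x,z)=\Sigma(x)v$ with $v\in\ball$, and put $w'=\Sigma(y)v\in W_y$. Then $|w-w'|\lesssim\omega(t)$. Since $T(y)$ is isometric on $W_y$,
\[
|w'-\Psi(y,z')|=|T(y)w'-\gamma(y,z')|\le|w'-w|+|(T(y)-T(x))w|+|\gamma(x,z)-\gamma(y,z')| .
\]
These bounds give \eqref{eq:decoder}, provided the absolute constant $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vectors}]
The map from $n$ vectors to their Gram matrix is continuous and proper, and its fibers are the orbits. So $q$ descends to a continuous function $\tilde q$ on its image. Let $x,y\in\R^{d\times n}$ have Gram matrices $X,Y$, and let $\|\cdot\|_*$ be the nuclear norm. By polar decomposition,
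\[
\max_{g\in O(d)}\ip{gx}{y}=\|xy^\top\|_*=\|X^{1/2}Y^{1/2}\|_*\ge\operatorname{tr}(X^{1/2}Y^{1/2}).
\]
Hence $\min_g|gx-y|\le\|X^{1/2}-Y^{1/2}\|_F$, and Theorem~\ref{thm:main}(c) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:proper}]
The subgroup $H=G\cap O(d)$ is maximal compact, and it acts orthogonally on $V$ and $W$. By Abels' theorem \cite{abels}, a manifold with a proper action of a Lie group with finitely many components has a continuous equivariant map to the quotient of the group by a maximal compact subgroup. Polar decomposition gives a continuous section of $G\to G/H$. Composing the two, we get a continuous $\ell:\Omega\to G$ with $\ell(gx)\in g\,\ell(x)H$.

Extend $f$ by zero outside $\Omega$. Let $E_j^H$ and $q_j^H$ be given by Theorem~\ref{thm:compact} for $H$, with $\nu=0$. Define
\[
E_j(x)=\ell(x)\,E_j^H(\ell(x)^{-1}x),\qquad q_j(x)=q_j^H(\ell(x)^{-1}x).
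\]
Both expressions are unchanged if $\ell(x)$ is multiplied on the right by an element of $H$. So $E_j$ is $G$-equivariant, and $q_j$ is $G$-invariant and continuous. Finally, $f(x)=\ell(x)f(\ell(x)^{-1}x)=\sum_jq_j(x)E_j(x)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of (a)]
Let $P_j$ be the projections of the features to $W_0^\perp$. They are continuous and vanish at $0$. By the hypothesis and Lemma~\ref{lem:B}, there are a unit vector $x$ and a Lipschitz equivariant $F:V\to W_0^\perp$ with $F(x)\ne0$. Put $\mu(t)=t+\sum_j|P_j(tx)|$, which tends to $0$ as $t\to0^+$. The function $f(y)=\sqrt{\mu(|y|)}\,F(y/|y|)$, with $f(0)=0$, is continuous and equivariant. Any coefficients representing it satisfy $\max_j|q_j(tx)|\ge|F(x)|/\sqrt{\mu(t)}$, which is unbounded as $t\to0^+$.
\end{proof}

\begin{proof}[Proof of (b)]
For pseudoscalar inputs $t=(t_1,\dots,t_n)$, let $q^{(i)}(t)\in\R^M$ be a continuous invariant coefficient vector for $f_i(t)=t_i$. It is even in $t$. So $s(t)=\sum_it_iq^{(i)}(t)$ is continuous and odd. It has no zero on the unit sphere, since $\sum_js_j(t)E_j(t)=|t|^2$. The Borsuk--Ulam theorem gives $M\ge n$.

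For vector inputs, restrict to $v_1=e_1$ and $v_i=t_ie_2$ for $2\le i\le n$. The inputs given by $t$ and $-t$ differ by a reflection. The functions $f_i=v_i\otimes v_1^{\otimes(k'-1)}$ satisfy $\sum_{i\ge2}t_if_i=|t|^2e_2\otimes e_1^{\otimes(k'-1)}$, so the same argument gives $M\ge n-1$. At an input $a$ that spans $\R^d$ we have $W_a=W$. By Lemma~\ref{lem:B}, the features must span $W$ there, so $M\ge d^{k'}$.
\end{proof}

\begin{proof}[Proof of (c)]
We use Spielman's codes \cite{spielman}. There is $c_0\in(0,1)$ such that, for a geometric sequence of lengths $l$, some binary linear code of length $l$ has dimension and minimum distance at least $c_0l$ and is encoded by a circuit of $O(l)$ two-input XOR gates. We may assume that the $l$ output wires are distinct.

For a small absolute $c_1>0$, there are fewer than $2^{c_0l}$ sets of at most $c_1l$ coordinates. So some linear functional on the code is not the sum of at most $c_1l$ coordinates. Add at most $l$ gates to compute this functional on a wire $*$. Take $l$ of order $d$, and add unused input wires so that there are exactly $d$ wires. Index the standard basis of $\R^d$ by the wires.

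Let $y$ be the pair of tensors consisting of $\mathrm{diag}(1,\dots,d)$ and $\sum e_i\otimes e_j\otimes e_k$, where the sum runs over the gates, with inputs $i,j$ and output $k$. The stabilizer $H$ of $y$ consists of the diagonal sign matrices that describe runs of the circuit. Write $he_*=\chi(h)e_*$ for $h\in H$. View $z\in\{\pm1\}^l$ as a vector of $\R^d$ supported on the output wires. If $\chi(h)=-1$, then $h$ flips at least $c_0l$ outputs. Hence
\[
\sqrt{c_0l}\,|he_*-e_*|\le|hz-z|\qquad\text{for all }h\in H .
\]
The orbit map embeds the compact manifold $O(d)/H$ smoothly. So for large $\theta$ we have $\theta|gy-y|\ge2\sqrt l\,\min_{h\in H}\|g-h\|$ for all $g\in O(d)$. Put $x_z=(z,\theta y)$. Comparing $g$ with a nearest $h\in H$ gives
\[
\sqrt{c_0l}\,|ge_*-e_*|\le|gz-z|+2\sqrt l\,\|g-h\|\le2|gx_z-x_z| .
\]
Thus $w=\frac12\sqrt{c_0l}\,e_*$ lies in $B_{x_z}$ for every $z$.

Given the Parseval frame, write $T(x)v=(\ip{v}{E_j(x)})_j$. This map is isometric on $W_x$ and zero on $W_x^\perp$. The function $\varphi(z)=T(x_z)e_*$ takes values in the unit sphere and satisfies $\varphi(hz)=\chi(h)\varphi(z)$. So its Fourier coefficient $\hat\varphi(I)$ vanishes unless $\prod_{i\in I}h_{ii}=\chi(h)$ on $H$, and this forces $|I|>c_1l$. Let $z^i$ be $z$ with its $i$th sign flipped. For uniformly random $z$,
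\[
\sum_{i=1}^l\E|\varphi(z)-\varphi(z^i)|^2=4\sum_I|I|\,|\hat\varphi(I)|^2\ge4c_1l .
\]
Hence $|\varphi(z)-\varphi(z')|\ge2\sqrt{c_1}$ for some $z,z'$ with $|x_z-x_{z'}|=2$.

By Lemma~\ref{lem:B}, there is a $1$-Lipschitz equivariant $f$ with $f(x_z)=w$. It satisfies $|f(x_{z'})-w|\le2$. Therefore
\[
2\Lambda\ge|T(x_z)f(x_z)-T(x_{z'})f(x_{z'})|\ge\sqrt{c_0c_1l}-2 .
\]
Since $l$ is of order $d$, the claim follows.
\end{proof}

\end{document}
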